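\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Args}{\mathcal{A}}
\newcommand{\src}{\mathit{src}}
\newcommand{\Fn}{\mathcal{F}}

\title{Competing for the Lens:\\Equilibrium Guarantees in Context-Dependent Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several agents choose which perspectives are active in an argumentation framework, their choices may never settle. We ask which rules guarantee a pure Nash equilibrium, whatever arguments are later filed. Blocked attacks are inverted, attacks inside a perspective are always permitted, and the semantics is grounded, complete, or preferred. We first determine exactly how acceptance can depend on the activation. This yields necessary and sufficient conditions for the guarantee in two settings: agents with arbitrary preferences over their own arguments, and agents with one perspective and one target argument in it. Both conditions are checkable in polynomial time, and both cover shared control under union and intersection. For agents with one target and several perspectives, deciding the guarantee is coNEXP-complete. This holds already for two agents, and also for many agents with two perspectives each.
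\end{abstract}

\section{Introduction}

Three teams bring proposals to the same review board. Each speaks for one perspective, such as security, reliability, or cost. Their claims and objections are on file. Each team now decides whether to attend the hearing and press its objections. Staying away can pay, because a team's own objections may hurt its proposal. The best choice for one team depends on the choices of the others, and the teams may revise their choices forever.

The board writes its rules before it sees any argument. It fixes who may object to whom, how perspectives are ranked, which are always heard, and who decides about the rest. We call these rules an institution. The board wants to know whether its institution has a stable outcome for every record that can come before it.

Sadowski and Chudziak~\cite{lens} introduced perspective activation as an extension of Dung's frameworks~\cite{dung}. They showed that the problem of a single agent is NP-complete. They also proposed a game in which agents hold disjoint or overlapping sets of perspectives, combined by union or intersection, and singled out the existence of equilibria as the main direction for further work. Their later paper~\cite{reversal} compares deletion and inversion of blocked attacks, again for a single agent.

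We answer the existence question for pure equilibria at the level of institutions. Throughout, blocked attacks are inverted, attacks inside a perspective are permitted, and the semantics is grounded, complete, or preferred. Theorem~\ref{thm:real} describes every way in which acceptance can depend on the activation. From it we obtain exact polynomial-time criteria for agents with arbitrary preferences over their own arguments (Theorem~\ref{thm:pref}), and for agents with one perspective and one target in it (Theorem~\ref{thm:one}). For agents with one target and several perspectives, the problem is coNEXP-complete (Theorem~\ref{thm:hard}). Two agents suffice for this, and so do two perspectives per agent. So the general case has no efficient criterion, and this conclusion needs no complexity assumption.

\section{Institutions and Activation Games}

\begin{definition}[Institution]
An \emph{institution} consists of a finite set $\Pi$ of perspectives, a reflexive relation $H \subseteq \Pi \times \Pi$ of permitted attacks, a priority $\pi \colon \Pi \to \mathbb{N}$, a mandatory set $M \subseteq \Pi$, a finite set of agents, and a combination rule, either union or intersection. The perspectives outside $M$ are called \emph{lenses}. Agent $i$ holds a set $P_i$ of lenses and has a \emph{home} $h_i \in P_i$. Every lens has a holder. It is \emph{private} if it has exactly one, and \emph{shared} otherwise.
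\end{definition}

A \emph{framework over} the institution is a finite triple $\langle \Args, R, \src \rangle$ with $R \subseteq \Args \times \Args$ and $\src \colon \Args \to \Pi$, such that $(\src(a), \src(b)) \in H$ for all $(a,b) \in R$. A \emph{regime} is a set $\rho$ with $M \subseteq \rho \subseteq \Pi$. The \emph{state} of a perspective is active if it lies in $\rho$, and inactive otherwise. We take the defeat rule from~\cite{lens}. An attack $(a,b)$ gives the defeat $(a,b)$ if $\src(a) \in \rho$ and $\pi(\src(a)) \geq \pi(\src(b))$. Otherwise it is blocked and gives the defeat $(b,a)$, as in~\cite{amgoud}.

Fix grounded, complete, or preferred semantics, and credulous or skeptical acceptance. All results hold for each of these choices. We use two known facts. An acyclic defeat graph has a unique complete extension, which contains an argument iff it contains none of its defeaters~\cite{dung}. And the three semantics are \emph{directional}: if no defeat enters a set of arguments from outside, then the restrictions of the extensions to this set are exactly the extensions of the subframework on it~\cite{baroni}.

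\begin{definition}[Activation games]
Fix a framework over an institution. Each agent $i$ chooses a subset of $P_i$. Under union, a lens is active if some holder chooses it. Under intersection, it is active if all its holders do. In a \emph{preference game}, the utility of $i$ is any real function of the set of accepted arguments with source in $P_i$. In a \emph{target game}, agent $i$ has one target with source $h_i$. It wins, with utility $1$, if the target is accepted, and has utility $0$ otherwise.
\end{definition}

An \emph{equilibrium} is a pure Nash equilibrium. A deviation by a coalition is \emph{profitable} if every member strictly gains. An institution \emph{guarantees equilibria} for one of the two kinds of game if every game of that kind, on every framework over it, has an equilibrium.

\paragraph{Links and views.}
Each pair $(q,r) \in H$ yields \emph{links}, which record where its defeats point. If $\pi(q) < \pi(r)$, it yields a link $r \to q$ that is always open. Otherwise it yields a \emph{forward} link $q \to r$, open when $q$ is active, and a \emph{backward} link $r \to q$, open when $q$ is inactive. A path is open if all its links are. Each link needs nothing, or an active tail, or an inactive head. This gives the following rule for simple paths with distinct ends.
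\begin{quote}
(P) An open path stays open if we activate its first vertex, deactivate its last vertex, or change perspectives off the path.
\end{quote}

Let $U_p(\rho)$ be the set of perspectives with a path to $p$ that is open in $\rho$, including $p$. The \emph{view} $V_p(\rho)$ consists of $U_p(\rho)$ and the tails of all forward links into $U_p(\rho)$. Its members are \emph{visible} from $p$. Equivalently, $q$ is visible from $p$ iff some simple path from $q$ to $p$ is open in $\rho \cup \{q\}$. In particular, the visibility of $q$ does not depend on the state of $q$.

\begin{lemma}
\label{lem:local}
If $\rho'$ agrees with $\rho$ on $V_p(\rho)$, then $V_p(\rho') = V_p(\rho)$, and every argument with source $p$ has the same status in both regimes.
\end{lemma}

\textit{Proof.} Let $U = U_p(\rho)$, and let $(q,r) \in H$ have an end in $U$. Either its defeats have a fixed direction, or their direction is set by the state of $q$. In the second case $q$ is visible, since $q \in U$ or $q \to r$ is a forward link into $U$. So all links and defeats that touch $U$ are the same in both regimes. Hence $U_p(\rho') = U$ and the views coincide. No defeat enters the arguments with source in $U$ from outside, so directionality applies. $\qed$

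A Boolean function $f$ on regimes is \emph{$p$-local} if $f(\rho') = f(\rho)$ whenever $\rho'$ agrees with $\rho$ on $V_p(\rho)$. By Lemma~\ref{lem:local}, any condition on the set of visible perspectives and their states is $p$-local. Locality turns out to be the only constraint on acceptance.

\begin{theorem}
\label{thm:real}
A function is the acceptance function of an argument with source $p$, in some framework over the institution, iff it is $p$-local.
\end{theorem}

\textit{Proof.} Necessity is Lemma~\ref{lem:local}. For sufficiency, consider frameworks whose attacks orient a rooted tree. In every regime the defeats orient the same tree. So the root is accepted iff every child that defeats it is rejected, and such a child has the status that it has in its own subtree.

Let $\Fn_p$ be the set of acceptance functions of roots with source $p$. A single argument shows that $1 \in \Fn_p$. Merging two roots shows that $\Fn_p$ is closed under conjunction. Now let $f \in \Fn_q$, and let $q \to r$ be a link that is open under the condition $c$. Join the root of a tree for $f$ to a new root with source $r$, by an attack that yields this link. Then $\neg(c \wedge f) \in \Fn_r$.

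Write $[q]$ for the condition that $q$ is active. The pair $(p,p)$ yields links with the conditions $[p]$ and $\neg[p]$. So $\Fn_p$ contains $\neg[p]$, and with each $f$ it contains
\[
\neg([p] \wedge f) \wedge \neg(\neg[p] \wedge f) = \neg f .
\]
Thus $\Fn_p$ contains $[p]$ and is closed under all Boolean operations. By induction, if $f \in \Fn_r$ and $c$ says that a given path from $r$ to $p$ is open, then $c \wedge f \in \Fn_p$.

Fix $\rho$ and $q \in V_p(\rho)$. Some $r \in U_p(\rho)$ has $[q] \in \Fn_r$: either $q$ itself, or the head of a forward link from $q$. Take a path from $r$ to $p$ that is open in $\rho$, with condition $c$. Then $\Fn_p$ contains $c \wedge [q]$ and $c \wedge \neg[q]$, and one of them holds at $\rho$. Let $e_\rho$ be the conjunction of these true functions over all $q \in V_p(\rho)$. It holds at $\rho$, and only at regimes that agree with $\rho$ on $V_p(\rho)$. A $p$-local $f$ is therefore the disjunction of the $e_\rho$ with $f(\rho) = 1$, and lies in $\Fn_p$. $\qed$

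Disjoint unions of such trees realise any finite list of local functions at once. From now on we specify arguments by their acceptance conditions.

\paragraph{Design choices.}
We require $H$ to be reflexive because conflict inside a perspective is what makes silence attractive in the example of~\cite{lens}. We study pure equilibria because mixed ones exist in every finite game. We leave out stable semantics, which is not directional.

\section{A Worked Example}

\paragraph{Setup.}
Three agents hold one lens each, $\alpha$, $\beta$, and $\gamma$, and $M = \emptyset$. Their targets are $t_\alpha$, $t_\beta$, and $t_\gamma$. Table~\ref{tab:ex} gives the framework. The attack graph is acyclic and the priority has no ties.

\begin{table}[h]
\centering
\small
\begin{tabular}{ccll}
\toprule
Lens & $\pi$ & Arguments & Attacks raised \\
\midrule
$\alpha$ & 3 & $t_\alpha, a_0, a, a'$ & $(a_0,t_\alpha), (a,g), (a',g')$ \\
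$\beta$ & 2 & $t_\beta, b, b', d, d'$ & $(b,b'), (d,a), (d',a'), (d,t_\beta), (t_\beta,d')$ \\
$\gamma$ & 1 & $t_\gamma, g, g', c, c'$ & $(g,g'), (c,b), (c',b'), (c,t_\gamma), (t_\gamma,c')$ \\
\bottomrule
\end{tabular}
\caption{A target game without an equilibrium.}
\label{tab:ex}
\end{table}

\paragraph{Result 1: $\alpha$ wins exactly when it is inactive.}\mbox{}

\textit{Proof.} The attack $(a_0, t_\alpha)$ is the only one that touches $a_0$ or $t_\alpha$. It is inverted iff $\alpha$ is inactive. $\qed$

\paragraph{Result 2: the game has no equilibrium.}\mbox{}

\textit{Proof.} By Result 1 we may assume that $\alpha$ is inactive. The argument $b$ is accepted iff $\beta$ is active, and $b'$ iff it is inactive. The arguments $g$ and $g'$ report the state of $\gamma$ in the same way.

If $\gamma$ is active, the defeats leading to its target are $b \to c \to t_\gamma$. If not, they are $b' \to c' \to t_\gamma$. So $\gamma$ wins iff $\beta$ and $\gamma$ have the same state. If $\beta$ is active, the defeats leading to its target are $g \to a \to d \to t_\beta$. If not, they are $g' \to a' \to d' \to t_\beta$. So $\beta$ wins iff the two states differ. The loser can always win by switching. $\qed$

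The absent perspective causes the instability. Its inverted attacks carry the choice of $\gamma$ upwards, against the priority, and its arguments pass that choice on to $\beta$.

\section{Equilibrium Guarantees}

The \emph{base regime} $\rho_0$ consists of $M$ and the shared lenses under union, and of $M$ alone under intersection. The \emph{base state} of a perspective is its state in $\rho_0$. A regime is \emph{settled} if all shared lenses are in their base state. Any holder can force a lens into its base state. If all holders of a shared lens do so, no single agent can change it.

Define a digraph $G$ on the agents. For $i \neq j$, it has an arc $i \to j$ if some simple path leads from a private lens $q$ of $i$ to a lens of $j$, has no private lens in its interior, and is open in $\rho_0 \cup \{q\}$.

\begin{theorem}
\label{thm:pref}
An institution guarantees equilibria for preference games iff $G$ is acyclic. If $G$ is acyclic and no lens is shared, every sequence of profitable coalition deviations is finite.
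\end{theorem}

\textit{Proof.} Let $G$ be acyclic, and order the agents along its arcs. Let $\rho$ be settled, let $p \in P_j$, and let $q \neq p$ be a private lens visible from $p$. Take a simple path from $q$ to $p$ that is open in $\rho \cup \{q\}$, and cut it at its private lenses. By (P), a piece that starts at $q'$ is open in $\rho_0 \cup \{q'\}$. So each piece stays with one agent or gives an arc of $G$. Hence $q$ is held by $j$ or by an earlier agent. By Lemma~\ref{lem:local}, on settled regimes the utility of $j$ depends only on the private lenses of $j$ and of earlier agents.

Let all holders force the shared lenses into their base state. Then let the agents set their private lenses optimally, one after another. The result is an equilibrium. Now suppose that no lens is shared. In a profitable deviation, the earliest agent who changes its choice gains, and all earlier utilities stay the same. So the utility vector increases lexicographically, and every sequence of such deviations ends.

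Conversely, let $i_1, \dots, i_k$ be a cycle of $G$, with indices modulo $k$. Let the arc $i_{s-1} \to i_s$ come from a path from $q_{s-1}$ to $p_s$. Call $q_1, \dots, q_k$ the cycle lenses. By Theorem~\ref{thm:real}, we can give every lens an argument that is accepted iff the lens is active. We also give $p_s$ an argument $t_s$ that is accepted iff $q_{s-1}$ is visible from $p_s$ and active.

An agent gets utility $0$ if one of its lenses, other than a cycle lens, is out of its base state. Otherwise an agent off the cycle gets $1$, and $i_s$ gets $2$ if $q_s$ is active. If $q_s$ is inactive and $s \neq 1$, then $i_s$ gets $1$ when $t_s$ is accepted and $3$ when it is not. For $s = 1$ we swap the values $1$ and $3$.

Every agent can avoid utility $0$ alone. So in an equilibrium only cycle lenses leave their base state. By (P), $q_{s-1}$ is then visible from $p_s$ whenever $q_s$ is inactive. So $q_s$ must copy the state of $q_{s-1}$ for $s \neq 1$, while $q_1$ must differ from $q_k$. This is impossible. $\qed$

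The condition is severe. A single forward link between private lenses of two agents already gives a cycle, together with its backward link. Agents with one lens and one target are easier to satisfy. Define a digraph $K$ on the private lenses. For $q \neq p$, it has an arc $q \to p$ if some path from $q$ to $p$ is open in $\rho_0 \cup \{p,q\}$. Both $G$ and $K$ are computed by polynomially many reachability tests.

\begin{theorem}
\label{thm:one}
Let every agent hold exactly one lens. The institution guarantees equilibria for target games iff $K$ is acyclic. If $K$ is acyclic and no lens is shared, every sequence of profitable coalition deviations in a target game is finite.
\end{theorem}

\textit{Proof.} Let $K$ be acyclic, and order the private lenses along its arcs. Let $\rho$ be settled, let $p \in \rho$ be private, and let $q \neq p$ be a private lens visible from $p$. Take a simple path from $q$ to $p$ that is open in $\rho \cup \{q\}$. This time, cut it only at the private lenses that are active in $\rho \cup \{q\}$. Each piece has active ends and an interior in its base state, so it gives an arc of $K$. Hence $q$ precedes $p$. By Lemma~\ref{lem:local}, the earlier lenses determine whether the holder of $p$ wins \emph{when $p$ is active}.

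Let all holders force the shared lenses into their base state. Go through the private lenses in order, and activate each one iff its holder would then win. At the end, the holders of active private lenses win. The holders of inactive ones would lose by activating. So this is an equilibrium.

Suppose that no lens is shared and some sequence of profitable deviations is infinite. Let $p$ be the earliest lens that changes infinitely often. Once the earlier lenses have stopped changing, its holder either always wins or always loses with $p$ active. In the first case it never gains by deactivating $p$. In the second it never gains by activating $p$. Both contradict the choice of $p$.

Conversely, let $p_1, \dots, p_k$ be a shortest cycle of $K$, with indices modulo $k$. Let $L_s$ be a simple path from $p_{s-1}$ to $p_s$ that is open in $\rho_0 \cup \{p_{s-1}, p_s\}$. No $p_r$ lies in the interior of $L_s$. Otherwise, by (P), the rest of $L_s$ would give an arc $p_r \to p_s$ and a shorter cycle. By (P) again, $p_{s-1}$ is visible from $p_s$ in every regime that differs from $\rho_0$ only on the cycle.

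Choose the targets by Theorem~\ref{thm:real}. An agent off the cycle wins iff its lens is in the base state. For $s \neq 1$, the holder of $p_s$ wins iff $p_{s-1}$ is visible and has the state of $p_s$. The holder of $p_1$ wins iff $p_k$ is visible and has the opposite state. In an equilibrium the agents off the cycle win, since each can do so alone. Then each agent on the cycle can win too, so all of them do. But their conditions are inconsistent. $\qed$

The criterion exposes a cost of the defeat rule, and it suggests a repair. In the rule of~\cite{lens}, an inactive perspective still shields its arguments from lower-ranked attackers. Define the \emph{unshielded} rule as follows: an attack succeeds iff its source is active and is not outranked by an \emph{active} attacked perspective. Blocked attacks are still inverted, so extensions remain conflict-free with respect to $R$.

\begin{proposition}
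\label{prop:rule}
Let $H = \Pi \times \Pi$ and $M = \emptyset$, and let every agent hold exactly one lens, which is private. If $|\Pi| \geq 3$, no priority guarantees equilibria for target games. If blocked attacks are deleted instead, or the unshielded rule is used, every injective priority does.
\end{proposition}

\textit{Proof.} Two lenses of equal priority form a cycle of $K$. If there are no ties, take $\pi(\alpha) > \pi(\beta) > \pi(\gamma)$. The paths $\beta \to \gamma$ and $\gamma \to \alpha \to \beta$ are open in $\{\beta, \gamma\}$, so $K$ again has a cycle.

Under either alternative rule, a defeat on an argument of an active perspective comes from an active perspective of at least the same priority. By directionality, the lenses above $p$ determine whether its holder wins when $p$ is active. The procedure in the proof of Theorem~\ref{thm:one}, run in order of decreasing priority, gives an equilibrium. $\qed$

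\section{The Complexity of the Guarantee}

We return to the original defeat rule. The remaining case is that of target games in which an agent may hold several lenses.

\medskip
\noindent\textsc{Equilibrium-Guarantee}.\\
\textit{Input.} An institution, with $H$ given as a list of pairs.\\
\textit{Question.} Does it guarantee equilibria for target games?
\medskip

\begin{theorem}
\label{thm:hard}
\textsc{Equilibrium-Guarantee} is coNEXP-complete. Hardness holds with an injective priority, no mandatory perspective, and no shared lens, under either of the following restrictions:
\begin{enumerate}
\item[(a)] there are two agents;
\item[(b)] every agent holds two lenses.
\end{enumerate}
\end{theorem}

By the nondeterministic time hierarchy theorem, the problem is in neither NP nor coNP. So neither the guarantee nor its failure has short certificates in general, unlike the orders and cycles of the previous section. Both restrictions are tight. A single agent always has an optimal choice, and one lens per agent is covered by Theorem~\ref{thm:one}.

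The upper bound follows from Theorem~\ref{thm:real}. The guarantee fails iff some list of $h_i$-local functions, one per agent, defines a game without an equilibrium. We guess their truth tables, and check locality and all strategy profiles in exponential time.

\paragraph{Wires and switches.}
For the lower bounds we read links from head to tail. Say that $r$ \emph{looks at} $q$ if a link $q \to r$ is open; loops can be ignored. Then $U_p(\rho)$ is the set \emph{reached} from $p$ by looking. We build $H$ from its loops and two devices, each for perspectives with $\pi(r) < \pi(q)$.
\begin{itemize}
\item A \emph{wire} $r \Rightarrow q$ is the pair $(r,q)$. Here $r$ always looks at $q$.
\item A \emph{switch} $[r,q]$ is the pair $(q,r)$, and $q$ \emph{controls} it. If $q$ is active, $r$ looks at $q$. Otherwise $q$ looks at $r$.
\end{itemize}
A perspective $q$ is visible iff it is reached, or controls a switch $[r,q]$ with $r$ reached.

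\paragraph{Two agents.}
The idea is that each agent poses a question to the other. An answer makes certain pairs of lenses visible. If some pair is visible to both agents, they can be made to play matching pennies on it.

\medskip
\textit{Proof of hardness in (a).} We reduce from \textsc{Succinct-3SAT}, which is NEXP-complete~\cite{py,papa}. The input is a circuit that maps each bit string $a$ of a given length to the set $C_1(a)$ of the three literals of clause $a$. A literal is an $m$-bit string whose last bit is its sign. The question is whether this formula is satisfiable. For $a \in \{0,1\}^{m-1}$ put $C_2(a) = \{a0, a1\}$. The formula is satisfiable iff
\begin{equation}
\label{eq:T}
\text{some } T \subseteq \{0,1\}^m \text{ meets every } C_1(a) \text{ and includes no } C_2(a).
\end{equation}
Using variables for gates, compute CNFs $\psi_1$ and $\psi_2$ such that $z \in C_i(a)$ iff $\psi_i(a,z,w)$ holds for some $w$. We build an institution whose guarantee fails iff \eqref{eq:T} holds. It has two disjoint \emph{sides} and a set of \emph{coins}. Side $i$ is built from $\psi_i$ and consists of a network and a selector.

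\emph{The network.} Let $a$ have $\ell$ bits, and let $\psi_i$ have $L - \ell$ clauses. The \emph{nodes} are perspectives $n_0, \dots, n_L$, perspectives $x_j, y_j$ for $1 \leq j \leq \ell$, and outputs $o_{k,b}$ for $1 \leq k \leq m$ and $b \in \{0,1\}$. A \emph{contact} from node $r$ to node $r'$ is a fresh perspective $e$ with a wire $r \Rightarrow e$ and a switch $[r',e]$. So $r$ reaches $r'$ through $e$ when $e$ is inactive. Every contact is labelled by a literal over the variables of $\psi_i$. We add the following.
\begin{itemize}
\item For $j \leq \ell$, a \emph{bridge}. It has the switch $[y_j,x_j]$, contacts from $n_{j-1}$ to $y_j$ and from $x_j$ to $n_j$ labelled $a_j$, and contacts from $n_{j-1}$ to $x_j$ and from $y_j$ to $n_j$ labelled $\neg a_j$.
\item For each literal of the $j$th clause of $\psi_i$, a contact from $n_{\ell+j-1}$ to $n_{\ell+j}$ with this label.
\item For each $k$, contacts from $n_L$ to $o_{k,1}$ and to $o_{k,0}$, labelled $z_k$ and $\neg z_k$.
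\end{itemize}

\emph{The selector.} Let $\psi_i$ have $N$ variables. Add perspectives $s_0, \dots, s_N$ and the switch $[n_0, s_N]$. For each of the two literals of the $t$th variable, let $e_1, \dots, e_g$ be the contacts with this label. Arrange them in a \emph{chain}: add fresh perspectives $d_0, \dots, d_g$, wires $s_{t-1} \Rightarrow d_0$ and $d_g \Rightarrow s_t$, and for each $j$ a switch $[d_{j-1}, e_j]$ and a wire $e_j \Rightarrow d_j$.

\emph{The coins.} For each $(k,b)$, add a pair of coins $u_{k,b}$ and $v_{k,b}$. On side 1, the output $o_{k,b}$ has wires to both coins of the pair $(k,b)$. On side 2, it has wires to both coins of the pair $(k,1-b)$. Put
\[
S_1(z) = \{(k,z_k) : k \leq m\}, \qquad S_2(z) = \{(k,1-z_k) : k \leq m\}.
\]
Then $S_1(z)$ and $S_2(z')$ are disjoint iff $z = z'$.

Agent 1 holds the coins $u_{k,b}$, and agent 2 the coins $v_{k,b}$. Agent $i$ holds side $i$, except for its nodes $x_j$, which the other agent holds. The home $h_i$ is the perspective $s_0$ of side $i$. For the priority, rank the nodes $y_j$ lowest, then the other nodes, then the selectors with their contacts in order along the chains, and the coins highest. This can be done without ties, and it suits every wire and switch.

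Coins look at nothing and control no switch. So the view of $h_i$ lies within side $i$ and the coins, and a coin is visible iff it is reached. The states of the $x_j$ on side $i$ spell a string $a$, with $1$ for active. We call it the \emph{question} to $i$.

\medskip
\emph{Claim.} Let $a$ be the question to $i$. (i) The coin pairs visible from $h_i$ lie within $S_i(z)$ for some $z \in C_i(a)$. (ii) For every $z \in C_i(a)$, agent $i$ can set its lenses on side $i$ so that the visible pairs are exactly $S_i(z)$.

\medskip
For (i), we may assume that some coin is reached, since $C_i(a) \neq \emptyset$. Follow a path of looks from $s_0$ up to its first node. This part can enter a contact $e_j$ only from $d_{j-1}$, so only if $e_j$ is active. An active contact looks only at $d_j$. The path therefore runs through a fully active chain for each variable, and arrives at $n_0$. Let $\tau$ be the assignment that makes the labels of these chains false. Every inactive contact has a label that is true under $\tau$.

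An inactive contact is looked at only by its starting node. A node other than $n_0$ is looked at only by inactive contacts that end in it, or across the switch of a bridge. So the reached nodes are those reached from $n_0$ along inactive contacts and bridge switches. If $\tau(a_j) = 1$, the $j$th bridge can be crossed only from $y_j$ to $x_j$, which needs $x_j$ active. If $\tau(a_j) = 0$, it can be crossed only from $x_j$ to $y_j$, which needs $x_j$ inactive. A clause can be crossed only if $\tau$ satisfies it. As $n_L$ is reached, $\tau$ agrees with the question and satisfies $\psi_i$. Its $z$-part thus lies in $C_i(a)$, and only outputs $o_{k,z_k}$ are reached. This proves (i).

For (ii), extend $a$ and $z$ to a model $\tau$ of $\psi_i$. Activate exactly those contacts whose label is false under $\tau$, and deactivate $s_N$. Then the selector, the bridges, and the clauses are all crossed, and exactly the outputs $o_{k,z_k}$ are reached. This proves the claim.

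Suppose that $T$ satisfies \eqref{eq:T}. Choose the targets by Theorem~\ref{thm:real}. Agent 1 wins iff its visible pairs form $S_1(z)$ for some $z \in T$, and the two coins of each such pair have equal states. Agent 2 wins iff its visible pairs form $S_2(z')$ for some $z' \notin T$, and the two coins of each such pair have different states. By (ii), each agent can win against every choice of the other. They cannot both win, since $z \neq z'$ gives a common pair. So there is no equilibrium.

Conversely, suppose that some target game has no equilibrium. Then for every question $a$ to $i$, agent $i$ wins in some regime with this question. Otherwise, fix any choice of $i$, and let the other agent play a best response that poses $a$. Such a response exists, because the question is never visible from that agent's home. Agent $i$ cannot win against it, so this would be an equilibrium.

For each $i$ and $a$ pick such a winning regime, and let $z^i(a) \in C_i(a)$ be given by (i). Suppose that $z^1(a) = z^2(a')$. Then the view of $h_1$ in the first regime is disjoint from the view of $h_2$ in the second. Some regime agrees with each of them on its view. By Lemma~\ref{lem:local} both agents win there, which is an equilibrium. So $z^1(a) \neq z^2(a')$ for all $a$ and $a'$. The set of all $z^1(a)$ therefore satisfies \eqref{eq:T}. $\qed$

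\paragraph{Two lenses per agent.}
Here no agent can operate a selector. Instead, two pairs of agents play matching pennies whenever the others violate a constraint.

\medskip
\textit{Proof of hardness in (b).} A dependency quantified Boolean formula has universal variables $X$, existential variables $y$ with sets $X_y \subseteq X$, and a matrix $\varphi$. It is true if there are functions $F_y$ of the variables in $X_y$ such that $\varphi$ holds whenever $y = F_y(X_y)$ for all $y$. Deciding truth is NEXP-complete~\cite{dqbf}. We may assume that $\varphi = \neg\psi$ for a CNF $\psi$: encode $\neg\varphi$ with gate variables, and make these universal and outside every $X_y$. For every variable $x$, universal or existential, add the clause $(\neg x \vee x)$ to $\psi$. Let $e_x$ be its second occurrence.

Take a perspective for every literal occurrence in $\psi$. Add perspectives $D$, $D'$, and $E$, one $E_x$ for every variable, and one $D_y$ for every existential variable. Add coins $u,v,u',v'$ with wires $u \Rightarrow v$ and $u' \Rightarrow v'$. Connect them as follows.
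\begin{itemize}
\item For a clause with occurrences $e_1, \dots, e_g$, add switches $[d_{j-1},e_j]$ and wires $e_j \Rightarrow d_j$. Here $d_0 = D$, $d_g = u$, and the other $d_j$ are fresh.
\item For a negative occurrence $e$ of $x$, add $D' \Rightarrow e$ and $[E_x,e]$. For a positive one, add $E_x \Rightarrow e$ and $[E,e]$. Add $E \Rightarrow u'$.
\item For every existential $y$ and every $x \in X_y \cup \{y\}$, add $[D_y,e_x]$.
\end{itemize}
Every perspective $q$ introduced so far gets its own agent, also called $q$. It holds $q$ and a fresh home $h_q$. Add the wires
\[
h_u \Rightarrow u, \quad h_v \Rightarrow D, \quad h_{u'} \Rightarrow u', \quad h_{v'} \Rightarrow D', \quad h_{e_y} \Rightarrow D_y ,
\]
the last for every existential $y$. Rank the homes lowest, then $D$, $D'$, $E$ and all $E_x$ and $D_y$, then the clause chains in order, and then $u,v,u',v'$.

A home is visible only from itself. The view of $h_u$ is $\{h_u,u,v\}$, and similarly for $h_{u'}$. We need three more facts.
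\begin{enumerate}
\item[(1)] The coins $u,v$ are visible from $h_v$ iff some clause has only active occurrences. Indeed, $d_{j-1}$ looks at $e_j$ only if $e_j$ is active, and then $e_j$ looks only at $d_j$.
\item[(2)] The coins $u',v'$ are visible from $h_{v'}$ iff some variable has inactive occurrences of both signs. Indeed, $E$ is looked at only by inactive positive occurrences, these only by their $E_x$, and $E_x$ only by inactive negative occurrences of $x$.
\item[(3)] The view of $h_{e_y}$ contains $e_x$ for all $x \in X_y \cup \{y\}$, and otherwise at most $h_{e_y}$, $D_y$, $u$, and $v$. Indeed, an active $e_x$ looks only at $u$.
\end{enumerate}
We read a regime as the assignment in which $x$ is true iff $e_x$ is inactive.

Suppose that functions $F_y$ make the formula true. Choose the targets by Theorem~\ref{thm:real}. Agent $u$ wins iff $u$ and $v$ have equal states. Agent $v$ wins iff both are visible and have different states. Treat $u'$ and $v'$ alike. For existential $y$, agent $e_y$ wins iff $y = F_y(X_y)$. The other targets are arbitrary.

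Consider an equilibrium. Agent $u$ wins, since it always can. So $v$ loses, and the coins are not visible from $h_v$, or else $v$ would switch. The same holds for $v'$. By (1) and (2), every clause has an inactive occurrence, and no variable has inactive occurrences of both signs. Thanks to the clauses $(\neg x \vee x)$, every inactive occurrence is then true. So $\psi$ holds. But every existential agent $e_y$ also wins, since it always can. This contradicts the choice of the $F_y$.

Now suppose that the formula is false, and take any target game. Activate $v$ and $v'$, and let agents $u$ and $u'$ play best responses. Activate every perspective that is not a coin, an occurrence, or a home. By (3), the utility of an existential agent $e_y$ now depends only on its own choice and the values of $X_y$. Fix a best response for each valuation of $X_y$, and let $F_y$ give the resulting value of $y$.

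Since the formula is false, some model of $\psi$ has $y = F_y(X_y)$ for all $y$. Deactivate exactly the occurrences that are true in this model, and let each existential agent $e_y$ set its home as in its best response. By (1) and (2), $v$ is not visible from $h_v$, and $v'$ is not visible from $h_{v'}$. So for every remaining agent $q$, including $v$ and $v'$, the state of $q$ does not affect its utility. Let each of them set its home optimally. No other agent is affected by this, so we have an equilibrium. $\qed$

\section{Discussion}

The closest work in argumentation concerns one agent. Its problem is NP-complete whether blocked attacks are deleted or inverted~\cite{lens,reversal}. Proposition~\ref{prop:rule} shows that the two readings come apart on the existence of equilibria. Directionality is used in~\cite{reversal} to compare the readings under a constant priority, and Lemma~\ref{lem:local} applies the same principle to arbitrary priorities. Theorem~\ref{thm:real} is a realisability result in the spirit of~\cite{dunne}, with regimes in place of extensions. Argumentation mechanism design also studies agents with one focal argument~\cite{rahwan}. It asks when honest disclosure is a dominant strategy, whereas we ask when any profile is stable.

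A second neighbour is the theory of Boolean games and networks. Acyclic dependencies give a pure equilibrium~\cite{bonzon} or a fixed point~\cite{robert}, and a cycle with one negation is the standard obstruction. We use both ideas. Theorem~\ref{thm:pref} identifies the dependency graph to which they apply. Theorem~\ref{thm:one} needs more, because utilities may depend on each other cyclically even when $K$ is acyclic. NEXP-complete questions about the fixed points of networks with a prescribed interaction graph were found in~\cite{bridoux,period}. Those reductions use negative cycles to enforce constraints, as our proof of (b) does. Their components each choose one bit from a fixed set of inputs, and the existence of a network without fixed points is hard only when arcs carry signs. Here there are no signs, and the views move with the regime. Moving views are what allow hardness for two agents.

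The third neighbour is the Nash-solvability of game forms. Gurvich~\cite{gurvich} proved that a two-person game form has an equilibrium for all utilities iff it is tight, that is, for every set of outcomes, either the first player can force it or the second can force its complement. There both players rank the same outcomes. Our agents have different views, and the proof of (a) exploits this difference.

For a review board, or a system that chooses which agents to consult, the results give concrete advice. If each party has one perspective and one proposal, the rules can be checked in advance. When they pass, one evaluation per private lens finds an equilibrium. With two perspectives per party, no efficient check is exact. Acyclicity of $G$ remains a sufficient condition, since every target game is a preference game.

Some questions are left open. Theorem~\ref{thm:real} uses attacks inside a perspective. If these are forbidden, our criteria remain sufficient, but we do not have exact ones. We have not treated stable semantics. Finally, both reductions use inverted attacks throughout, and we do not know the complexity of \textsc{Equilibrium-Guarantee} when blocked attacks are deleted.

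\end{document}
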